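# On the best robust realization of Shannon's sampling theorem from a finite record

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine asymptotically how well a bandlimited function can be recovered from a finite record of noisy samples, for a fixed oversampling parameter $\lambda>0$. The nodes may form any separated set of uniform density, and the reconstruction method is arbitrary. For noise that is exponentially small in the length of the record, we show that truncation and noise act like an explicit, position-dependent increase of the bandwidth. Where this effective bandwidth is below the Nyquist limit, we find the optimal worst case error up to a factor $1+o(1)$. Elsewhere, away from the nodes, we find its exact exponential order. Analogous results hold near the ends of longer records.

For equispaced nodes with $m$ additional samples at each end of an interval much longer than $m$, an error $\mathrm e^{-\rho m}$ is compatible with bounded noise amplification if $\rho<\rho_*=\pi\tan\frac{\pi\lambda}{2+2\lambda}$, and it forces exponential amplification if $\rho>\rho_*$. The exponent $\rho_*$ exceeds the best exponent of symmetric localized sampling by a factor greater than $\pi/2$. An explicit regularized Shannon sampling formula attains it with noise amplification $O(\ln m)$.

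AMS *Subject Classifications*: 94A20, 41A25, 30D15.

## 1 Introduction

By the Whittaker–Kotelnikov–Shannon theorem, a function $f\in L^2(\mathbb R)$ with frequencies in $[-\frac N2,\frac N2]$ is determined by its samples at the rate $L=N(1+\lambda)$, $\lambda\ge0$. We fix the *oversampling parameter* $\lambda>0$ and measure time in units of the sampling step. Then $f$ lies in the *Paley–Wiener space* $PW_\delta$ of entire functions of exponential type at most
$$\delta:=\frac{\pi}{1+\lambda}\in(0,\pi)$$
with finite norm $\|f\|:=\|f\|_{L^2(\mathbb R)}$, and
$$f(t)=\sum_{k\in\mathbb Z}f(k)\operatorname{sinc}(\pi t-\pi k),\qquad \operatorname{sinc}x:=\frac{\sin x}{x}.$$

A numerical realization has only finitely many samples, and these are noisy. Kircheis, Potts, and Tasche [7] compared several realizations on the following task: recover $f$ on $[-L,L]$ from the samples with $|k|\le T=L+m$, where $m\ll L$. Their best method uses the sinh-type time window. Its error is $\mathrm e^{-(\pi-\delta)m}$ up to an algebraic factor (see also [8]), and it amplifies bounded noise by $O(\sqrt m)$.

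That method uses only the samples with $|k-t|\le m$. Optimal recovery from such localized, exact samples was studied in [13], and Huang and Zhang [5] recently found its sharp rate; see also [19], and [6] for nonuniform nodes. This does not identify the best method for the task above, since all $2T+1$ samples are available at every point $t$. With exact data they give far smaller errors, and the actual limit is set by the noise.

In this paper we determine that limit. Let the noise level be $\varepsilon=\mathrm e^{-\alpha T}$, with $\alpha$ fixed and $T\to\infty$. We show that near $t=xT$, $|x|<1$, the finite record behaves like an infinite record of a function with the larger bandwidth $\sigma(x)$, where
$$\cos\sigma(x)=\cos\delta-\frac{q}{1-x^2} \tag{1.1}$$
and $q$ is explicitly determined by $\alpha$ and $\delta$. Recovery with error $O(\varepsilon)$ is possible where the right-hand side exceeds $-1$, and we obtain the sharp constant. Where it is below $-1$, the error between the nodes is exponentially larger than $\varepsilon$, and we obtain the exponent. This holds for every separated node set of uniform density one. For the task of [7], with $m\to\infty$ and $L/m\to\infty$, we deduce that the best exponent of a robust method is
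$$\rho_*:=\pi\cot\frac\delta2=\pi\tan\frac{\pi\lambda}{2+2\lambda}. \tag{1.2}$$

The closest earlier result is Rakhmanov's theorem [15] on polynomials bounded at equispaced points, which also exhibits a central zone of stability. The idea of a zero distribution that is capped by the node density is taken from this theory. Related instabilities are studied in [1, 4, 14], and local bandwidths are used in [18]. Landau [9] showed that stable extrapolation reaches only a bounded distance beyond a record. The relation (1.1) and the integral (3.1) below correspond to Slepian's asymptotics of the discrete prolate spheroidal sequences [17], although our proofs do not use these sequences. To our knowledge, the optimal errors and the trade-off obtained here are new.

The paper has the following structure. Section 2 defines the optimal worst case error. In Section 3 we prove the main result, Theorem 3.4. Section 4 treats the ends of long records and gives the trade-off between accuracy and robustness in Theorem 4.3. In Section 5 we construct a window function that attains (1.2). Finally, Section 6 compares the exponents.

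## 2 Worst case error of reconstruction methods

We call a node set $X\subset\mathbb R$ *admissible* if it is separated, i.e., the distances between its points are bounded below, and
$$\frac1r\,\#\big(X\cap[a,a+r)\big)\to1\quad(r\to\infty),\qquad\text{uniformly in }a\in\mathbb R.$$
Examples are $\mathbb Z$ and its separated bounded perturbations. We fix an admissible $X$. All estimates below are uniform with respect to translations of $X$.

Let $I$ be a closed interval, called the *record*. A method receives values $\tilde f_k$ with $|\tilde f_k-f(k)|\le\varepsilon$, $k\in X\cap I$, and returns an approximation of $f(t)$. Its *worst case error* is taken over all such data and all $f\in PW_\delta$ with $\|f\|\le1$. Put
$$\mathcal E(t,I,\varepsilon):=\sup\big\{|f(t)|:\ f\in PW_\delta,\ \|f\|\le1,\ |f|\le\varepsilon\text{ on }X\cap I\big\}. \tag{2.1}$$
For a linear formula with weights $c=(c_k)_{k\in X\cap I}$, the *approximation error* and the *noise amplification* are
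$$E(c):=\sup_{f\in PW_\delta,\ \|f\|\le1}\Big|f(t)-\sum_kc_kf(k)\Big|,\qquad A(c):=\sum_k|c_k|.$$
The following fact is standard in optimal recovery, cf. [12].

**Lemma 2.1.** *Let $I$ be bounded and $\varepsilon\ge0$. Then the least worst case error of all methods, linear or not, equals*
$$\mathcal E(t,I,\varepsilon)=\min_c\,\big(E(c)+\varepsilon A(c)\big).$$

*Proof.* If $f$ is as in (2.1), both $f$ and $-f$ are compatible with zero data. So no method has an error below $\mathcal E$. A linear formula has worst case error at most $E(c)+\varepsilon A(c)$.

For $\varepsilon>0$, embed $PW_\delta$ by $f\mapsto(f,\varepsilon^{-1}f|_{X\cap I})$ into $PW_\delta\times\ell^\infty(X\cap I)$ with the maximum of the two norms. The Hahn–Banach theorem gives $f(t)=\langle f,g\rangle+\sum c_kf(k)$ with $\|g\|+\varepsilon A(c)=\mathcal E$. For $\varepsilon=0$, project the functional $f\mapsto f(t)$ orthogonally onto the span of the sampling functionals. ∎

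We shall compare (2.1) with the corresponding quantities for the whole node set,
$$\Lambda_\sigma(t):=\sup\{|g(t)|:\ g\in PW_\sigma,\ |g|\le1\text{ on }X\},\qquad\kappa(\sigma):=\sup_{t\in\mathbb R}\Lambda_\sigma(t).$$
Beurling's theorem [3] states that a separated set $X$ of lower uniform density greater than $\sigma/\pi$ satisfies $\sup_{\mathbb R}|g|\le C\sup_X|g|$ for all entire $g$ of type at most $\sigma$ that are bounded on $\mathbb R$. Hence $\kappa(\sigma)<\infty$ for $0<\sigma<\pi$.

We also use three classical facts, see [10].

- Such a function $g$ satisfies $|g(z)|\le\mathrm e^{\sigma|\operatorname{Im}z|}\sup_{\mathbb R}|g|$.
- For $f\in PW_\delta$ we have $|f(z)|\,\mathrm e^{-\delta|\operatorname{Im}z|}\to0$ as $|z|\to\infty$.
- For $f\in PW_\delta$ and separated $Z\subset\mathbb R$, the Plancherel–Pólya inequality $\sum_{\zeta\in Z}|f(\zeta)|^2\le C\|f\|^2$ holds, where $C$ depends only on $\delta$ and the separation constant.

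**Lemma 2.2.** *For $0<\sigma<\pi$ we have $\sup_t|\Lambda_{\sigma'}(t)-\Lambda_\sigma(t)|\to0$ as $\sigma'\to\sigma$.*

*Proof.* Since $\Lambda_\sigma$ is nondecreasing in $\sigma$, it suffices to show that $M_+\le M_-$ whenever $\Lambda_{\sigma\pm\eta_j}(t_j)\to M_\pm$ and $\eta_j\downarrow0$.

Along a subsequence, $X-t_j$ converges locally to a separated set $Y$. By Montel's theorem, shifted almost extremal functions for $\Lambda_{\sigma+\eta_j}(t_j)$ converge along a further subsequence to an entire function $g$. It has type at most $\sigma$, is bounded on $\mathbb R$, and satisfies $|g|\le1$ on $Y$ and $|g(0)|=M_+$.

Let $h\in PW_{\sigma'}$ with $\sigma'<\sigma$. For large $j$ we have $|h(0)|\le\Lambda_{\sigma-\eta_j}(t_j)\sup_{X-t_j}|h|$. Since $h$ vanishes at $\pm\infty$, it follows that $|h(0)|\le M_-\sup_Y|h|$. By uniform approximation this holds for all $h\in PW_\sigma$.

The Hahn–Banach theorem in $c_0(Y)$ now gives $h(0)=\sum_{y\in Y}c_yh(y)$ with $\sum|c_y|\le M_-$. Insert $h(z)=g((1-\eta)z)\operatorname{sinc}(\eta\sigma z)$ and let $\eta\downarrow0$. Dominated convergence yields $M_+\le M_-$. ∎

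## 3 Effective bandwidth of a finite record

For $0\le q\le1+\cos\delta$ let
$$F(q):=\int_\delta^\pi\Big(\frac{q}{\cos\delta-\cos\omega}-1\Big)_+^{1/2}\,\mathrm d\omega. \tag{3.1}$$
This function is continuous and strictly increasing. Substituting $u=\sin\frac\omega2$ and $qu=\cos\delta-\cos\omega$, respectively, we find
$$\alpha_0:=F(1+\cos\delta)=2\ln\cot\frac\delta4,\qquad\lim_{q\to0}\frac{F(q)}q=\frac{\pi}{2\sin\delta}. \tag{3.2}$$

We consider the record $TJ$ and the noise level $\varepsilon=\mathrm e^{-\alpha T}$ as $T\to\infty$ in two cases. The second one is needed only for the lower bounds in Section 4.

**(A)** $J=[-1,1]$, the number $\alpha\in(0,\infty]$ is fixed, and
$$w(z):=\cos\delta-\frac q{1-z^2},\qquad\text{where }F(q)=\min\{\alpha,\alpha_0\}.$$

**(B)** $J=(-\infty,0]$, $\alpha=1$, and
$$w(z):=\cos\delta+\frac{\sin\delta}{\pi z}.$$

We define the *stable zone* and the *exterior zone* by
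$$S:=\{x\in\operatorname{int}J:\ w(x)>-1\},\qquad\Omega:=\{x\in\mathbb R\setminus J:\ w(x)\le1\}.$$
In case (A) they are given by $x^2<1-\frac q{1+\cos\delta}$ and $x^2\ge1+\frac q{1-\cos\delta}$. In particular, $S$ is empty for $\alpha\ge\alpha_0$.

In the upper half-plane, $w$ omits $(-\infty,-1]\cup[1,\infty)$. Indeed, it takes real values there only in case (A) on the imaginary axis, and these lie in $(-1,1)$. Hence the principal value $\sigma(z):=\arccos w(z)$ is analytic there, with $0<\operatorname{Re}\sigma<\pi$. On $\mathbb R$ we use its boundary values. For $x\in S$ we call $\sigma(x)\in(\delta,\pi)$ the *effective bandwidth*. With any positive $x_0\in\Omega$, put
$$U(z):=\operatorname{Im}\int_{x_0}^z\sigma(\zeta)\,\mathrm d\zeta\quad(\operatorname{Im}z\ge0),\qquad U(\bar z):=U(z),\qquad v(x):=\frac1\pi\operatorname{Re}\sigma(x).$$
Then $0\le v\le1$. Apart from the end points of $J$, we have $v=1$ on $J\setminus S$, $v=0$ outside $J\cup\Omega$, and $0<v<\delta/\pi$ in the interior of $\Omega$. Moreover, $v(x)\to\delta/\pi$ as $|x|\to\infty$. We abbreviate $a(u):=\operatorname{arcosh}\max\{1,|u|\}$.

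**Lemma 3.1.** *The function $U$ is continuous on $\mathbb C$, the difference $U(z)-\delta|\operatorname{Im}z|$ is bounded, and $\Delta U$ is the measure $2\pi v(x)\,\mathrm dx$ on $\mathbb R$. For real $x$,*
$$U(x)=-\int_{|x|}^\infty a(w(u))\,\mathrm du\ \text{ in case (A)},\qquad U(x)=-\int_x^\infty a(w(u))\,\mathrm du\ \text{ in case (B)}. \tag{3.3}$$
*We have $-\alpha\le U\le0$ on $\mathbb R$, $U=-\alpha$ on $S$, and $U=0$ on $\Omega$. If $x\in S$ and $\sigma'<\sigma(x)<\sigma''$, then in a complex neighborhood of $x$*
$$\sigma'|\operatorname{Im}z|\le U(z)+\alpha\le\sigma''|\operatorname{Im}z|. \tag{3.4}$$

*Proof.* The function $\sigma$ is continuous up to $\mathbb R$, except for logarithmic singularities at the end points of $J$. So $U$ is continuous. In the upper half-plane $U$ is harmonic, with $U_x=\operatorname{Im}\sigma$ and $U_y=\operatorname{Re}\sigma$. Green's formula gives $\Delta U$.

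The sign of $\operatorname{Im}\sigma$ is opposite to that of $\operatorname{Im}w$. Hence $U'(x)=a(w(x))$, for $x>0$ in case (A) and for all $x$ in case (B), apart from the end points of $J$. In case (A), $U$ is even. This proves (3.3), and it shows that $U$ vanishes on $\Omega$ and is constant on $S$.

In case (A) we have $\sigma(z)=\delta+O(|z|^{-2})$, so $U(z)-\delta|\operatorname{Im}z|\to0$ at infinity. Therefore
$$-U(0)=\int_0^\infty\big(\sigma(\mathrm iy)-\delta\big)\,\mathrm dy=F(q),$$
because for $\delta<\omega<\pi$ the inequality $\sigma(\mathrm iy)>\omega$ means $y^2<\frac q{\cos\delta-\cos\omega}-1$.

In case (B) we have $\sigma(z)=\delta-\frac1{\pi z}+O(|z|^{-2})$, so $U(z)=\delta\operatorname{Im}z-\frac1\pi\arg z+o(1)$ in the closed upper half-plane. Thus $U=-1$ on $S$.

Finally, (3.4) follows by integrating $U_y=\operatorname{Re}\sigma$. ∎

Next we construct an entire function whose zeros have the density $v$. The use of centroids is a standard device, cf. [11]. For $Z\subset\mathbb R$ we write $d_Z(z):=\min\{1,\operatorname{dist}(z,Z)\}$.

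**Lemma 3.2.** *For large $T$ there is an entire function $G$ with simple real zeros, whose zero set $Z$ is separated uniformly in $T$, such that*
$$|G(z)|=d_Z(z)\,\mathrm e^{TU(z/T)+o(T)}\qquad\text{uniformly for }z\in\mathbb C. \tag{3.5}$$
*All nodes in $T(J\setminus S)$ are zeros. In case (A), every zero belongs to $X\cap TJ$ or to $T\Omega$.*

*Proof.* Let $\mathrm d\mu(s)=v(s/T)\,\mathrm ds$. Fix $R$ so large that $\frac{\delta}{2\pi}\le v(x)<1$ for $|x|\ge R-1$. Choose $I_0=[-RT,RT+O(1)]$ such that $\mu(I_0)$ is an integer.

The set $Y=(X\cap TJ)\cup(\mathbb Z\cap T\Omega)$ is separated uniformly in large $T$. Cut $I_0$ into pieces $P$ of length between $\sqrt T$ and $2\sqrt T$. Since $X$ is admissible, $v\le1$, and $v=0$ outside $J\cup\Omega$, we can select $\mu(P)+o(\sqrt T)$ points of $Y$ in every piece. We can include all nodes in $T(J\setminus S)$, where $v=1$. By adding or deleting $o(T)$ integers in $[(R-1)T,RT]$, we obtain a set $Z_0$ of exactly $\mu(I_0)$ points. The distribution functions of $Z_0$ and of $\mu|_{I_0}$ then differ uniformly by $o(T)$.

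Cut $\mathbb R\setminus I_0$ into intervals $I_j$, $j\ne0$, with $\mu(I_j)=1$, and let $\zeta_j=\int_{I_j}s\,\mathrm d\mu(s)$. These intervals have bounded lengths. Since $v\le1$, the point $\zeta_j$ has distance at least $\frac12$ from the ends of $I_j$. So $Z=Z_0\cup\{\zeta_j:j\neq0\}$ is uniformly separated. Define
$$V_0(z):=\sum_{\zeta\in Z_0}\ln|z-\zeta|-\int_{I_0}\ln|z-s|\,\mathrm d\mu(s),$$
$$V_1(z):=\sum_{j\ne0}\Big(\ln|z-\zeta_j|-\int_{I_j}\ln|z-s|\,\mathrm d\mu(s)\Big).$$
By Taylor's formula, the $j$-th term of $V_1$ is $O(\operatorname{dist}(z,I_j)^{-2})$ if this distance is at least $1$. The number of remaining terms is bounded. Hence $V_1=\ln d_{Z\setminus Z_0}+O(1)$.

For $V_0$, fix $\eta\in(0,1)$ and write
$$\ln|z-s|=\ln\max\{|z-s|,\eta T\}+\ln\min\Big\{1,\frac{|z-s|}{\eta T}\Big\}.$$
The first summand has Lipschitz constant $1/(\eta T)$ in $s$. By partial integration it contributes $o(T)$, uniformly in $z$. The $\mu$-integral of the second summand is $O(\eta T)$. By separation, so is its sum over all points of $Z_0$ except one nearest to $z$. That point contributes $\ln d_{Z_0}(z)+O(\ln T)$. Since $\eta$ is arbitrary and $Z$ is separated, $V_0+V_1=\ln d_Z+o(T)$.

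The Laplacian of $TU(z/T)+V_0(z)+V_1(z)$ is $2\pi$ times the counting measure of $Z$. So this function equals $\ln|G|$ for an entire function $G$ with the stated properties. ∎

For $\zeta\in Z$ put $G_\zeta(z):=G(z)/(z-\zeta)$. From (3.5) we obtain
$$|G'(\zeta)|=\mathrm e^{TU(\zeta/T)+o(T)},\qquad|G_\zeta(z)|\le\frac{\mathrm e^{TU(z/T)+o(T)}}{1+|z-\zeta|}. \tag{3.6}$$
In particular, $G_\zeta\in PW_\delta$ and $\|G_\zeta\|\le\mathrm e^{o(T)}$.

The next lemma transfers the local behavior of a function from one space to another. It adapts the contour argument with a Gaussian multiplier from [16]. We shall use it in both directions.

**Lemma 3.3.** *Fix $0<\sigma_1<\sigma_2$ and $r>0$. Let $t\in\mathbb R$ and the entire functions $h$, $H$ depend on $T$. Assume that the zeros of $H$ are real and simple, and that their set $Z$ is separated uniformly in $T$. Assume further that, uniformly on the disc $B=\{|z-t|\le2rT\}$,*
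$$|h(z)|\le\mathrm e^{\sigma_1|\operatorname{Im}z|+o(T)},\qquad|H(z)|\ge d_Z(z)\,\mathrm e^{\sigma_2|\operatorname{Im}z|-o(T)}.$$
*Then for large $T$ there are a finite linear combination $g$ of the functions $H/(\cdot-\zeta)$, $\zeta\in Z$, and a function $\vartheta\colon\mathbb R\to[0,1]$ with $\vartheta(t)=1$ and $\vartheta=0$ outside $B$, such that*
$$|g(u)-\vartheta(u)h(u)|\le\mathrm e^{-cT}\,\frac{|H(u)|}{1+|u-t|},\qquad u\in\mathbb R. \tag{3.7}$$
*Here $c>0$ depends only on $\sigma_1$, $\sigma_2$, and $r$.*

*Proof.* Let $\tau=(\sigma_2-\sigma_1)/(4r)$ and $\chi(z)=\mathrm e^{-\tau(z-t)^2/T}$. Let $s_0\le1$ be a separation constant of $Z$. Choose real points $p_\pm$ within distance $1$ of $t\pm rT$ and at distance at least $s_0/2$ from $Z$. Put
$$g(z):=\sum_{\zeta\in Z\cap(p_-,p_+)}\frac{h(\zeta)\chi(\zeta)}{H'(\zeta)}\,\frac{H(z)}{z-\zeta}.$$
Given $u\in\mathbb R$, move each of $p_\pm$ away from $u$ by $s_0/4$. Let $C_u$ be the circle whose diameter joins the two new points. It has distance at least $s_0/4$ from $Z\cup\{u\}$ and encloses exactly the zeros in $(p_-,p_+)$. Put $\vartheta(u)=\chi(u)$ if $u$ is inside $C_u$, and $\vartheta(u)=0$ otherwise. By the residue theorem,
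$$g(u)-\vartheta(u)h(u)=\frac{H(u)}{2\pi\mathrm i}\oint_{C_u}\frac{h(z)\chi(z)}{H(z)(u-z)}\,\mathrm dz.$$
For $u\in Z$ both sides vanish.

For $z=t+\xi+\mathrm iy\in C_u$ we have $\xi^2+y^2=r^2T^2+O(T)$ and $|y|\le2rT$. Hence
$$\ln\Big|\frac{h(z)\chi(z)}{H(z)}\Big|\le-\tau r^2T-|y|\Big(\sigma_2-\sigma_1-\frac{2\tau|y|}T\Big)+o(T)\le-\tau r^2T+o(T).$$
Also $|u-z|^{-1}\le CT/(1+|u-t|)$ on $C_u$. This gives (3.7) with $c=\tau r^2/2$. ∎

**Theorem 3.4.** *Let $X$ be admissible, and fix $\delta\in(0,\pi)$ and $\alpha\in(0,\infty]$. Let $I=[-T,T]$ and $\varepsilon=\mathrm e^{-\alpha T}$, and let $S$, $\sigma$, $U$ be as in case (A). Assume that $T\to\infty$ and $t/T\to x\in\mathbb R$.*

*(i) If $x\in S$, then*
$$\mathcal E(t,I,\varepsilon)=\varepsilon\,\big(\Lambda_{\sigma(x)}(t)+o(1)\big).$$

*(ii) For every $x$,*
$$d_{X\cap I}(t)\,\mathrm e^{TU(x)-o(T)}\le\mathcal E(t,I,\varepsilon)\le\mathrm e^{TU(x)+o(T)}.$$

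*The lower bounds in (i) and (ii) also hold in case (B), with $I=(-\infty,0]$.*

*Proof.* Let $G$ and $Z$ be as in Lemma 3.2.

*Step 1: upper bound in (ii).* Let $f$ be as in (2.1). For fixed $T$, Lemma 3.1 and (3.5) show that $f/G\to0$ on expanding circles that keep a fixed distance from $Z$. By the residue theorem,
$$f(z)=\sum_{\zeta\in Z}\frac{f(\zeta)}{G'(\zeta)}\,G_\zeta(z). \tag{3.8}$$
The $O(T)$ zeros in $I$ are nodes, and there $|f(\zeta)|\le\varepsilon\le\mathrm e^{TU(\zeta/T)}$. At all other zeros $U(\zeta/T)=0$. For these we use the Cauchy–Schwarz and Plancherel–Pólya inequalities. Together with (3.6), this yields
$$|f(z)|\le\mathrm e^{TU(z/T)+o(T)}, \tag{3.9}$$
uniformly in $f$ and $z\in\mathbb C$. Now take $z=t$.

*Step 2: lower bound in (ii), in both cases.* Among the zeros outside $X\cap I$, let $\zeta$ be nearest to $t$. Then $|t-\zeta|=O(T)$. The function $G_\zeta$ vanishes at the nodes in $T(J\setminus S)$, and $|G_\zeta|\le\varepsilon\,\mathrm e^{o(T)}$ on $TS$. So $G_\zeta$, multiplied by a factor $\mathrm e^{-o(T)}$, satisfies the constraints in (2.1). Since $d_Z(t)\ge\min\{d_{X\cap I}(t),|t-\zeta|\}$, (3.5) gives $|G_\zeta(t)|\ge d_{X\cap I}(t)\,\mathrm e^{TU(x)-o(T)}$.

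*Step 3: upper bound in (i).* Let $\sigma(x)<\sigma_1<\sigma_2<\pi$, and let $f$ be as in (2.1). By (3.4) and (3.9), Lemma 3.3 applies for small $r$ to $h=f/\varepsilon$ and $H(z)=\sin\sigma_2z$. It yields $g\in PW_{\sigma_2}$. All nodes in $B$ belong to $I$, so $|g|\le1+\mathrm e^{-cT}$ on the whole set $X$. Therefore
$$|f(t)|/\varepsilon\le|g(t)|+\mathrm e^{-cT}\le\Lambda_{\sigma_2}(t)+o(1).$$
Let $\sigma_2\downarrow\sigma(x)$ and use Lemma 2.2.

*Step 4: lower bound in (i), in both cases.* Let $0<\sigma_1<\sigma_2<\sigma(x)$. Choose $h\in PW_{\sigma_1}$ with $|h|\le1$ on $X$ and $|h(t)|\ge\Lambda_{\sigma_1}(t)-1/T$. Then $|h(z)|\le\kappa(\sigma_1)\,\mathrm e^{\sigma_1|\operatorname{Im}z|}$. By (3.4) and (3.5), Lemma 3.3 applies for small $r$ with $H=G/\varepsilon$. The function $f=\varepsilon g$ belongs to $PW_\delta$, and
$$|f(u)-\varepsilon\,\vartheta(u)h(u)|\le\mathrm e^{-cT}\,\frac{|G(u)|}{1+|u-t|},\qquad u\in\mathbb R.$$
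Since $|G|\le\mathrm e^{o(T)}$ on $\mathbb R$, we get $\|f\|\le C\varepsilon\sqrt T+\mathrm e^{-cT+o(T)}=o(1)$. At $t$ and at every node of the record we have $|G|\le\varepsilon\,\mathrm e^{o(T)}$. Hence $|f|\le\varepsilon(1+o(1))$ on $X\cap I$, and $|f(t)|\ge\varepsilon(\Lambda_{\sigma_1}(t)-o(1))$. Divide $f$ by $1+o(1)$, let $\sigma_1\uparrow\sigma(x)$, and use Lemma 2.2. ∎

**Remark 3.5.** Keeping in (3.8) only the zeros in $I$ gives one linear formula that attains the upper bound in (ii) at all points simultaneously.

For exact data ($\alpha=\infty$) and $x=0$, the optimal error away from the nodes is $\mathrm e^{-\alpha_0T+o(T)}$. Thus $\alpha_0$ is the best exponent of symmetric localized sampling for every admissible node set. For $X=\mathbb Z$ this special case is covered by the sharper results of [5].

**Remark 3.6.** The effective bandwidth also governs random noise. Let $X=\mathbb Z$, and let the errors be uncorrelated with mean zero and variance $\varepsilon^2$. Under the assumptions of Theorem 3.4 (i), the least worst case mean square error of a linear formula is
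$$\min_c\Big(E(c)^2+\varepsilon^2\sum_k|c_k|^2\Big)=\varepsilon^2\Big(\frac{\sigma(x)}\pi+o(1)\Big).$$
Indeed, as in Lemma 2.1, the minimum equals the supremum of $|f(t)|^2$ subject to $\|f\|^2+\varepsilon^{-2}\sum_{|k|\le T}|f(k)|^2\le1$. For such $f$, Step 3 gives $\|g\|^2=\sum_k|g(k)|^2\le1+o(1)$, and $|g(t)|^2\le\frac{\sigma_2}\pi\|g\|^2$. For the lower bound, take $h(z)=\sqrt{\sigma_1/\pi}\,\operatorname{sinc}(\sigma_1(z-t))$ in Step 4.

## 4 Accuracy and robustness near the ends of a long record

In practice a record is much longer than $\ln(1/\varepsilon)$. To describe its ends, we define
$$p(s):=\int_{-\infty}^sa\Big(\cos\delta-\frac{\sin\delta}{\pi u}\Big)\,\mathrm du,\qquad\Theta(y):=\frac2\pi\arctan\Big(\tan\frac\delta2\,\tanh\frac y2\Big).$$
Thus $p(s)=-U(-s)$ in case (B), and $p(\infty)=1$. The derivative
$$\Theta'(y)=\frac{\sin\delta}{\pi(\cosh y+\cos\delta)}$$
decreases on $[0,\infty)$ from $1/\rho_*$ to $0$. For $u,y>0$, the integrand of $p$ exceeds $y$ exactly if $u<\Theta'(y)$. Hence for $s\ge0$,
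$$1-p(s)=\int_0^\infty\big(\Theta'(y)-s\big)_+\,\mathrm dy=\sup_{y\ge0}\big(\Theta(y)-sy\big). \tag{4.1}$$

**Theorem 4.1.** *Let $X$ be admissible and $\delta\in(0,\pi)$ be fixed. Let $\beta:=\ln(1/\varepsilon)\to\infty$, and let $I$ be a record with right end point $T$ and $|I|/\beta\to\infty$. Assume that $(T-t)/\beta\to s\in\mathbb R$.*

*(i) If $s>1/\rho_*$, then*
$$\mathcal E(t,I,\varepsilon)=\varepsilon\,\big(\Lambda_\sigma(t)+o(1)\big),\qquad\sigma=\arccos\Big(\cos\delta-\frac{\sin\delta}{\pi s}\Big).$$

*(ii) For every $s$,*
$$d_{X\cap I}(t)\,\varepsilon^{p(s)+o(1)}\le\mathcal E(t,I,\varepsilon)\le\varepsilon^{p(s)-o(1)}.$$

*Proof.* Enlarging the record cannot increase $\mathcal E$. For the lower bounds, enlarge it to $(-\infty,T]$, translate, and apply case (B) of Theorem 3.4 with the large parameter $\beta$ and $x=-s$.

For the upper bounds, fix a large $K$ and shrink the record to $[T-2K\beta,T]$. After a translation, case (A) applies with the large parameter $K\beta$, with $\alpha=1/K$, and with $x=1-s/K$. By (3.2), $qK\to\frac2\pi\sin\delta$ as $K\to\infty$. So for $u\neq0$,
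$$w\Big(1-\frac uK\Big)=\cos\delta-\frac{qK}{u\,(2-u/K)}\longrightarrow\cos\delta-\frac{\sin\delta}{\pi u}.$$
If $s>1/\rho_*$, then $x\in S$ for large $K$, and (i) follows with Lemma 2.2. Furthermore,
$$KU(x)+1=\int_s^Ka\Big(w\Big(1-\frac uK\Big)\Big)\,\mathrm du\longrightarrow1-p(s),$$
since the integrand is dominated by the integrable function $a(|\cos\delta|+C/|u|)$. This proves (ii). ∎

**Remark 4.2.** The exponent $p$ increases strictly from $0$ to $1$ on the interval $[-\frac1\pi\cot\frac\delta2,\,\frac1\pi\tan\frac\delta2]$. So accuracy of order $\varepsilon$ ends at the distance $\frac\beta\pi\tan\frac\delta2$ before the end of the record. Extrapolation with a positive power of $\varepsilon$ reaches the distance $\frac\beta\pi\cot\frac\delta2$ beyond it.

At the end itself, (4.1) gives $p(0)=1-\frac\delta\pi=\frac\lambda{1+\lambda}$. This agrees with the Kolmogorov–Szegő formula for one-step prediction from equispaced samples in white noise.

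We now return to the task of [7]. Let $X=\mathbb Z$ and $I=[-L-m,L+m]$. For $\rho>0$ let
$$A_\rho(L,m):=\sup_{|t|\le L}\ \inf\big\{A(c):\ E(c)\le\mathrm e^{-\rho m}\big\}.$$
This is the least noise amplification of a linear formula with accuracy $\mathrm e^{-\rho m}$ on $[-L,L]$.

**Theorem 4.3.** *Fix $\delta\in(0,\pi)$ and $\rho>0$, and let $m\to\infty$ and $L/m\to\infty$.*

*(i) If $\rho<\rho_*$, then*
$$A_\rho(L,m)\to\kappa(\sigma_\rho),\qquad\sigma_\rho:=\arccos\Big(\cos\delta-\frac\rho\pi\sin\delta\Big).$$

*(ii) If $\rho>\rho_*$, then*
$$\frac1m\ln A_\rho(L,m)\to\gamma:=\max_{y\ge0}\frac{\rho\,\Theta(y)-y}{1-\Theta(y)}>0.$$

*Proof.* Fix $b>0$, and put $\varepsilon=\mathrm e^{-bm}$ and $\mathcal E_b:=\sup_{|t|\le L}\mathcal E(t,I,\varepsilon)$. We estimate $\mathcal E_b$ by Theorem 4.1 with $s=1/b$. For the upper bounds we may assume $t\ge0$ by symmetry, and we shrink the record to $[-L-m,t+m]$. For the lower bounds we take $t\in[L-1,L]$, either almost maximizing the $1$-periodic function $\Lambda_{\sigma_b}$ or equal to a half-integer. With (4.1) and $\Gamma(b):=\max_{y\ge0}(b\,\Theta(y)-y)$ we obtain
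$$\mathcal E_b=\mathrm e^{-bm}\big(\kappa(\sigma_b)+o(1)\big)\quad(b<\rho_*),\qquad\mathcal E_b=\mathrm e^{-(b-\Gamma(b))m+o(m)}\quad(b>0).$$
By Lemma 2.1,
$$\mathrm e^{bm}\big(\mathcal E_b-\mathrm e^{-\rho m}\big)\le A_\rho,\qquad\text{and}\qquad A_\rho\le\mathrm e^{bm}\mathcal E_b\ \text{ if }\ \mathcal E_b\le\mathrm e^{-\rho m}. \tag{4.2}$$

For (i), use the first inequality with $b<\rho$ and the second with $\rho<b<\rho_*$. Then let $b\to\rho$ and apply Lemma 2.2.

For (ii), note that $0\le\Theta<\delta/\pi<1$. So $\Gamma$ is continuous, and $b-\Gamma(b)$ is strictly increasing. The definition of $\gamma$ says that $\Gamma(b_0)=\gamma$ for $b_0=\rho+\gamma$, that is, $b_0-\Gamma(b_0)=\rho$. Use the first inequality in (4.2) with $b<b_0$ and the second with $b>b_0$, and let $b\to b_0$. Finally, $\gamma>0$ because $\rho\,\Theta'(0)=\rho/\rho_*>1$. ∎

## 5 Regularization with an asymmetric time window function

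Now we attain the exponent $\rho_*$ by a closed formula. It uses $m$ samples on one side of $t$ and $n\gg m$ samples on the other side. Put
$$\eta:=\frac{\rho_*m}n,\qquad\delta':=\delta+\eta,\qquad\nu:=m^{3/4},\qquad b:=(m-\nu)\cot\frac{\delta'}2,$$
and define, with principal powers,
$$\Phi(z):=C_0\,(1+z\,\mathrm e^{\mathrm i\delta'})^{\nu-\mathrm ib}\,(1+z\,\mathrm e^{-\mathrm i\delta'})^{\nu+\mathrm ib},\qquad|z|\le1,$$
where $C_0>0$ is determined by $\Phi(1)=1$. This is a generating function of Meixner–Pollaczek type. For $\nu=0$ it would be the outer function with two-valued modulus that is familiar from Wiener filtering. Our window consists of the two real functions
$$\varphi(y):=\frac1{2\pi}\int_{-\pi}^\pi\Phi(\mathrm e^{\mathrm iu})\,\mathrm e^{-\mathrm iuy}\,\mathrm du,\qquad\psi(y):=\frac{\cosh\big(\eta\sqrt{n^2-y^2}\big)}{\cosh(\eta n)}.$$
The values $\varphi(j)$, $j\in\mathbb Z$, are the Taylor coefficients of $\Phi$. They vanish for $j<0$, and logarithmic differentiation of $\Phi$ gives
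$$(j+1)\,\varphi(j+1)=2\big((\nu-j)\cos\delta'+b\sin\delta'\big)\,\varphi(j)+(2\nu-j+1)\,\varphi(j-1).$$
For $t\ge0$ and $k_0:=\lfloor t\rfloor+m$ we define
$$(R_{m,n}f)(t):=\sum_{t-n<k\le k_0}f(k)\operatorname{sinc}(\pi t-\pi k)\,\frac{\varphi(k_0-k)}{\varphi(k_0-t)}\,\psi(t-k). \tag{5.1}$$
For $t<0$ we use the mirrored formula. Clearly, (5.1) interpolates at the integers. If $n\le L$ and $|t|\le L$, it requires only samples with $|k|\le L+m$.

**Theorem 5.1.** *Fix $\delta\in(0,\pi)$, and let $m,n\in\mathbb N$ with $m$ and $n/m$ sufficiently large. Let $f\in PW_\delta$ and $|\tilde f_k-f(k)|\le\varepsilon$ for $k\in\mathbb Z$. Then for all $t\in\mathbb R$,*
$$|f(t)-(R_{m,n}\tilde f)(t)|\le\exp\Big(-\rho_*m+Cm^{3/4}+C\,\frac{m^2}n\Big)\,\|f\|+C\,\varepsilon\ln m,$$
*where $C$ depends only on $\delta$.*

*Proof.* We may assume $t\ge0$. For $|u|<\pi$ we have $\log(1+\mathrm e^{\mathrm iu})=\ln(2\cos\frac u2)+\frac{\mathrm iu}2$. For $|u|<\pi-\delta'$ this gives
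$$\Phi(\mathrm e^{\mathrm iu})=P(u)^\nu\exp\Big(\mathrm i\nu u+2\mathrm ib\operatorname{artanh}\big(\tan\tfrac{\delta'}2\tan\tfrac u2\big)\Big),\qquad P(u):=\frac{\cos u+\cos\delta'}{1+\cos\delta'}.$$
When $u$ passes $\pi-\delta'$, the argument of $1+\mathrm e^{\mathrm i(u+\delta')}$ drops by $\pi$. Hence
$$|\Phi(\mathrm e^{\mathrm iu})|=|P(u)|^\nu\,\mathrm e^{-\pi b}\le\theta:=\Big(\tan\frac{\delta'}2\Big)^{2\nu}\mathrm e^{-\pi b}\qquad\text{for }|u\mp\pi|\le\delta', \tag{5.2}$$
and $\ln\theta=-\rho_*m+O(m^{3/4}+m^2/n)$.

First we estimate the denominator in (5.1). For $|u|<\pi-\delta'$ we have $1-Cu^2\le P(u)\le\mathrm e^{-u^2/\pi^2}$. So
$$M:=\frac1{2\pi}\int_{-\pi}^\pi|\Phi(\mathrm e^{\mathrm iu})|\,\mathrm du$$
has the exact order $\nu^{-1/2}$. Let $y_0:=k_0-t\in(m-1,m]$. Since $\nu+b\tan\frac{\delta'}2=m$, the phase of $\Phi(\mathrm e^{\mathrm iu})\,\mathrm e^{-\mathrm iuy_0}$ is $O(|u|+m|u|^3)$ for $|u|\le\frac{\pi-\delta}2$. Therefore
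$$0\le M-\varphi(y_0)\le C\int_{\mathbb R}\mathrm e^{-\nu u^2/\pi^2}\big(|u|+m|u|^3\big)\,\mathrm du+2\theta=O(\nu^{-1}+m\nu^{-2})=o(M).$$
Thus $\varphi(y_0)\ge M/2$ for large $m$.

Next we estimate the weights $c_k:=\operatorname{sinc}(\pi t-\pi k)\,\varphi(k_0-k)/\varphi(y_0)$, $k\le k_0$. We have $|\varphi(j)|\le M$. Since $|\Phi|\le1$, Parseval's equality gives $\sum_j\varphi(j)^2\le M$. We use the first bound for $|k-t|\le m$ and the Cauchy–Schwarz inequality for the other $k$. This yields
$$\sum_{k\le k_0}|c_k|\le C\ln m+C\,(mM)^{-1/2}\le C\ln m. \tag{5.3}$$
Since $|\psi|\le1$ on $\mathbb R$, the noise contributes at most $C\varepsilon\ln m$.

It remains to estimate the approximation error. The Fourier series of $\Phi(\mathrm e^{\mathrm iu})$ converges absolutely, because $\nu>1$. Writing the sinc function as an integral over $[-\pi,\pi]$, we obtain
$$\sum_{k\le k_0}c_k\,\mathrm e^{\mathrm i\omega(k-t)}=\frac1{2\pi\varphi(y_0)}\int_{-\pi-\omega}^{\pi-\omega}\Phi(\mathrm e^{\mathrm iu})\,\mathrm e^{-\mathrm iuy_0}\,\mathrm du.$$
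For $|\omega|\le\delta'$, this differs from $1$ by at most $2\theta/M$, by (5.2). Fourier inversion and the Cauchy–Schwarz inequality give
$$\Big|g(t)-\sum_{k\le k_0}c_k\,g(k)\Big|\le\frac{2\theta}M\,\|g\|,\qquad g\in PW_{\delta'}.$$
The function $\psi$ is entire of type $\eta$. So we may take $g=f\,\psi(t-\cdot)$, for which $g(t)=f(t)$ and $\|g\|\le\|f\|$. The terms with $k\le t-n$ are missing in (5.1). For these, $|g(k)|\le\|f\|/\cosh(\eta n)\le2\,\mathrm e^{-\rho_*m}\|f\|$, and (5.3) completes the proof. ∎

## 6 Comparison with symmetric localized sampling

Finally, we compare the exponents $\rho$ in the error $\mathrm e^{-\rho m+o(m)}$ for the task of [7], as $m\to\infty$ and $L/m\to\infty$. All methods in Table 6.1 have the same record at their disposal. We write $\tau=\cot\frac\delta2$.

| method | exponent | $\lambda=0.5$ | $\lambda=1$ | $\lambda=2$ | see |
|---|---|---|---|---|---|
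| sinh-type time window | $\pi-\delta=2\arctan\tau$ | 1.047 | 1.571 | 2.094 | [7, 8] |
| best method using samples in $[t-m,t+m]$ | $\alpha_0=2\operatorname{arsinh}\tau$ | 1.099 | 1.763 | 2.634 | [5], Remark 3.5 |
| best formula with amplification $\mathrm e^{o(m)}$, attained by (5.1) | $\rho_*=\pi\tau$ | 1.814 | 3.142 | 5.441 | Theorems 4.3, 5.1 |

*Table 6.1: Exponents of the approximation error.*

Since $\operatorname{arsinh}\tau<\tau$, we have $\rho_*>\frac\pi2\alpha_0$ for every $\lambda>0$. As $\lambda\to\infty$, the first exponent stays below $\pi$, the second grows like $2\ln\lambda$, and the third grows like $2\lambda$.

Theorem 4.3 also gives the exact cost of each smaller exponent. For example, let $\lambda=1$ and $\rho=\frac\pi2$, the exponent of the sinh-type window. Then $\sigma_\rho=\frac{2\pi}3$. By Bernstein's value $\kappa(\frac{2\pi}3)=\frac53$ for $X=\mathbb Z$, see [2], the least possible noise amplification tends to $\frac53$.

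Altogether, robust recovery from a finite record obeys a Nyquist condition in which the effective bandwidth replaces the true one. Symmetric localized formulas do not reach the resulting limit at the ends of a long record, whereas the asymmetric formula (5.1) does. These statements are asymptotic, and we have not determined from which $m$ on (5.1) is more accurate than the sinh-type formula.
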